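\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[Time ranges for Carleman-Fourier linearization]{Carleman-Fourier linearization of real dynamical systems: worst-case time ranges and criteria for uniform convergence in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motee and Sun proved that the finite sections of the Carleman-Fourier linearization of a real analytic periodic field converge exponentially up to a time $T_0$. Under their hypotheses, this paper improves the rate and lengthens the range by a factor greater than $\pi/2$. The new rate and range are optimal if the Fourier coefficients may depend on time. For time-independent fields the range is optimal within a factor $1.26$, and we find the exact range when the decay ratio of the coefficients is below $1/25$. We then renormalize the state matrix, keeping its block-triangular form. For time-independent scalar fields without equilibria, this gives exponential convergence uniformly over all times and all initial states. If a nonzero scalar field has an equilibrium, no sequence of finite-dimensional linear time-invariant models converges in this sense. In higher dimensions, the unmodified finite sections converge exponentially and uniformly in time for divergence-free fields that are close to their Diophantine mean.
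\end{abstract}

\maketitle

\section{Introduction}

Periodic vector fields govern phase oscillators and many other systems in science and engineering. Carleman linearization replaces a nonlinear system by an infinite linear one, and its usefulness depends on how long its finite sections remain accurate. Explicit error bounds are available on short intervals \cite{Amini,BC,FP}. Bounds for long times have been obtained under dissipation, under conservation laws combined with dissipation, or under strong nonresonance conditions \cite{Amini,Jennings,Liu}.

We begin with the scalar system
\begin{equation}\label{system}
\dot x=g(x)=\sum_{n\in\Z}g_ne^{inx},\qquad x(0)=x_0\in\R,
\end{equation}
where $g$ is real-valued and, for some $D>0$ and $0<r<1$,
\begin{equation}\label{decay}
|g_n|\le Dr^{|n|}\quad\text{for all }n\ne0.
\end{equation}
Motee and Sun \cite{MS} lifted \eqref{system} to a block-upper triangular linear system. Their main result \cite[Theorem 3.1]{MS} bounds the error in the first block of the $N$-th finite section by
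\begin{equation}\label{MSbound}
\frac{\sqrt{2Dt}}{N(1-r)}\big(r(1+\sqrt{2Dt})^2\big)^N\quad\text{for }0\le t\le T_0:=\frac{(r^{-1/2}-1)^2}{2D}.
\end{equation}
Chen, Motee and Sun \cite{CMS} treat complex, time-dependent fields. For real data their bound needs $r<1/e$ and covers a time of order $D^{-1}\ln(1/r)$. Their theorem on $[0,\infty)$ needs $\im g_0>0$, which excludes real fields. Further dissipative and finite-time bounds appear in \cite{Katz}, and one complex example is solved exactly in \cite{Case}.

Our first aim is to find how far the finite sections of \cite{MS} converge in the worst case. Theorem \ref{sharp.thm} gives a better rate than \eqref{MSbound} and a time $T^*>\frac\pi2T_0$. Both are optimal for real fields with time-dependent coefficients. Theorem \ref{auto.thm} shows that time-independent fields gain at most a factor $1.26$, and it gives their exact range for $r<1/25$.

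Our second aim is an error bound whose constant and rate do not depend on time. The lift of \cite{MS} is one of many block-triangular lifts with the same variables and initial data. For a nonzero time-independent scalar field, Theorems \ref{all.thm} and \ref{no.thm} show that one of these lifts converges exponentially, uniformly in $t\ge0$ and $x_0$, if and only if the field has no zero. Theorem \ref{kam.thm} gives such bounds in any dimension, under Diophantine and smallness conditions. For divergence-free fields it applies to the original lift. To our knowledge these are the first time-uniform bounds for Carleman-Fourier linearization of real systems.

Several of our tools are known. A triangular Carleman section is a Taylor polynomial in the amplitude of the initial data; see \cite{NS} for quadratic systems and \cite{Case} for a Fourier example. Removing secular terms by adjusting the frequency is the Lindstedt-Poincar\'e method, which was combined with Carleman embedding in \cite{MH}. Conformal maps are used to resum Carleman solutions in \cite{Zhu}. The iteration behind Theorem \ref{kam.thm} is the classical one for a torus flow with a modifying term, due to Arnold and Moser \cite{Moser,Poschel}.

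\section{Carleman-Fourier linearization and its finite-section approximation}\label{CF.section}

An \emph{extension} of $g$ is a power series $G(z,w)=\sum_{j,k\ge0}G_{j,k}z^jw^k$, absolutely convergent on a bidisc of radius greater than one, such that $G_{0,0}$ is real and $G(e^{ix},e^{-ix})=g(x)$. Put $z=e^{ix(t)}$ and $w=e^{-ix(t)}$. The monomials $y_{p,q}=z^pw^q$, $p+q\ge1$, then satisfy
\begin{equation}\label{lift}
\dot y_{p,q}=i(p-q)\sum_{j,k\ge0}G_{j,k}\,y_{p+j,q+k},\qquad y_{p,q}(0)=e^{i(p-q)x_0}.
\end{equation}
When the variables are grouped by their degree $p+q$, the state matrix is block-upper triangular with diagonal blocks $\operatorname{diag}(i(p-q)G_{0,0})$. The linearization of \cite{MS} corresponds to the \emph{standard extension}
\[
G^{\rm st}(z,w)=g_0+\sum_{n\ge1}(g_nz^n+g_{-n}w^n).
\]

The finite section of order $N$ keeps the equations with $p+q\le N$ and sets all variables of higher degree to zero. Its components with indices $(1,0)$ and $(0,1)$ are denoted by $y^+_{1,N}$ and $y^-_{1,N}$. We measure its error by
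\[
E_N(T)=\sup_{x_0\in\R}\ \sup_{0\le t\le T}\ \max_\pm\big|y_{1,N}^\pm(t)-e^{\pm ix(t)}\big|,\qquad E_N(\infty)=\sup_{T>0}E_N(T).
\]
This also controls the phase. If $E_N(T)<1$, the continuous argument of $y_{1,N}^+(t)$ starting at $x_0$ differs from $x(t)$ by at most $\arcsin E_N(T)$ on $[0,T]$.

The same definitions apply when each $g_n$ is a continuous function of $t$ and \eqref{decay} holds at every time. We call such real fields \emph{time-dependent}. They include the time-independent ones.

\section{The worst-case time range}\label{sharp.section}

In this section we use the standard extension. For $0<s<1$ and $0\le u<\ln(1/s)$, define
\begin{gather*}
\Phi(s,u,\phi)=2\sum_{n\ge1}s^n|\sinh n(u+i\phi)|=2\sum_{n\ge1}s^n\sqrt{\sinh^2nu+\sin^2n\phi},\\
I(s,\phi)=\int_0^{\ln(1/s)}\frac{du}{\Phi(s,u,\phi)},\qquad \tau(s)=\min_{0<\phi\le\pi/2}I(s,\phi).
\end{gather*}
The function $I$ is continuous on $(0,1)\times(0,\pi/2]$ and strictly decreasing in $s$. By Fatou's lemma it tends to infinity as $\phi\to0$, and by monotonicity it does so locally uniformly in $s$. Hence the minimum is attained, and $\tau$ is continuous and strictly decreasing.

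\begin{theorem}\label{sharp.thm}
Consider real time-dependent fields satisfying \eqref{decay}.
\begin{itemize}
\item[(i)] If $r<s<1$ and $T\le\tau(s)/D$, then every such field satisfies
\begin{equation}\label{bound}
E_N(T)\le\frac{1-s^2}{s-r}\Big(\frac rs\Big)^N\quad\text{for all }N\ge1.
\end{equation}
\item[(ii)] For every $0<s<1$ there is such a field, with $g_0=0$, for which
\[
\limsup_{N\to\infty}E_N(\tau(s)/D)^{1/N}\ge r/s.
\]
\end{itemize}
In particular, let $T^*=\tau(r)/D$. For $T<T^*$ the error $E_N(T)$ decays exponentially for every field in the class. For $T>T^*$ it is unbounded in $N$ for some field in the class.
\end{theorem}

For time-independent fields the relevant quantity is
\begin{equation}\label{taustar}
\tau_*(s):=I\Big(s,\frac\pi2\Big)=\frac{1-s^2}{s}\Big(\frac\pi4-\arctan s\Big)-\ln\frac{1+s^2}{2s}.
\end{equation}

\begin{theorem}\label{auto.thm}
The following statements hold.
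\begin{itemize}
\item[(i)] For $g(x)=2D\sum_{n\ge1}r^n\sin nx$ and every $0<s<1$,
\[
\limsup_{N\to\infty}E_N(\tau_*(s)/D)^{1/N}\ge r/s.
\]
\item[(ii)] If $r<s\le1/25$ and $T\le\tau_*(s)/D$, then \eqref{bound} holds for every real time-independent field satisfying \eqref{decay}.
\item[(iii)] For every $0<s<1$,
\[
\frac\pi4\big(s^{-1/2}-1\big)^2<\tau(s)\le\tau_*(s)\le1.26\,\tau(s).
\]
\end{itemize}
Thus the worst-case convergence time of time-independent fields lies in $[T^*,1.26\,T^*]$, and it equals $\tau_*(r)/D$ if $r<1/25$.
\end{theorem}

The proofs are given in Section \ref{proof.section}. The choice $s=(1+\sqrt{4DT/\pi})^{-2}$ yields a direct comparison with \eqref{MSbound}.

\begin{corollary}
We have $T^*>\frac\pi2T_0$. For $0<T<\frac\pi2T_0$, every real field satisfying \eqref{decay} obeys \eqref{bound} with ratio $r/s=r(1+\sqrt{4DT/\pi})^2<1$.
\end{corollary}

\begin{remark}
Since $\tau_*(r)\sim\pi/(4r)$ as $r\to0$, no constant larger than $\pi/2$ works for all $r$, even for time-independent fields. For a given $r$ the gain can be greater: at $r=1/2$ we have $DT_0<0.086$ and $DT^*>0.205$. The bound \eqref{bound} has no factor $1/N$, so on $[0,T_0]$ it improves on \eqref{MSbound} once $N$ is large.
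\end{remark}

\section{Convergence on the entire time range}\label{all.section}

In this section $g$ is time-independent, and $\langle\cdot\rangle$ denotes the mean over a real period. If $g$ has no zero, then $e^{ix(t)}$ rotates with frequency $\Omega=1/\langle1/g\rangle$, whereas the standard state matrix only has frequencies in $g_0\Z$. We correct this mismatch using the product $zw$, which equals one along solutions. Set
\[
P_\sigma g(x)=\sum_{n\in\Z}\sigma^{|n|}g_ne^{inx},\qquad c(\sigma)=\Omega\,\langle1/P_\sigma g\rangle .
\]
For an odd holomorphic function $\sigma(\lambda)$ with $\sigma(1)=1$, define
\begin{equation}\label{renorm}
G(z,w)=c(\sigma(\lambda))\,G^{\rm st}\Big(\frac{\sigma(\lambda)}\lambda z,\frac{\sigma(\lambda)}\lambda w\Big),\qquad\lambda^2=zw.
\end{equation}
Since $P_{-\sigma}g(x)=P_\sigma g(x+\pi)$, the function $c$ is even, and the sign of $\lambda$ does not matter. Formula \eqref{renorm} multiplies each $g_n$ by a power series in $zw$ that equals one at $zw=1$. It gives $G_{0,0}=\Omega$, and it does not involve $N$, $t$ or $x_0$.

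\begin{theorem}\label{all.thm}
Let $g$ be a real time-independent field that satisfies \eqref{decay} and has no real zero. Write $g_{\min}=\min|g|$ and $g_{\max}=\max|g|$.
\begin{itemize}
\item[(i)] Put
\[
L=\frac{2D\sqrt r}{(1-\sqrt r)^2},\quad \eta=\min\Big\{\frac14\ln\frac1r,\frac{g_{\min}}{8L}\Big\},\quad A=\frac1\eta\max\Big\{1,\frac{12Lg_{\max}}{g_{\min}^2}\Big\},
\]
and take $\sigma(\lambda)=A^{-1}\artanh(\lambda\tanh A)$. Then \eqref{renorm} is an extension of $g$, and for all $N\ge1$,
\[
E_N(\infty)\le\frac{2\sinh\eta}{1-\varrho}\,\varrho^N,\qquad\varrho=\frac{\tanh A}{\tanh(A+1/2)}<1.
\]
\item[(ii)] If $r<s<1$ and $|g_0|\ge21D\sqrt s/(1-\sqrt s)^2$, then \eqref{renorm} with $\sigma(\lambda)=\lambda$ is an extension of $g$, and \eqref{bound} holds with $T=\infty$.
\end{itemize}
\end{theorem}

Neither the absence of zeros nor the change of extension can be dropped.

\begin{theorem}\label{no.thm}
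Let $g$ be a real, nonconstant, time-independent field satisfying \eqref{decay}.
\begin{itemize}
\item[(i)] If $g$ has a real zero, there is $\epsilon_0>0$ such that
\[
\sup_{x_0\in\R}\ \sup_{t\ge0}\big|\mathbf c^{\mathsf T}e^{t\mathbf A}\mathbf v(x_0)-e^{ix(t)}\big|\ge\epsilon_0
\]
for every finite square matrix $\mathbf A$, every vector $\mathbf c$ and every vector-valued map $\mathbf v$. In particular, $E_N(\infty)\ge\epsilon_0$ for every extension and every $N$.
\item[(ii)] If $g$ has no real zero, the standard extension has $\inf_NE_N(\infty)>0$.
\end{itemize}
\end{theorem}

Part (i) is an approximate counterpart of the obstructions to exact linear embeddings in \cite{KA,LOS}.

\section{Systems with multiple fundamental frequencies}\label{multi.section}

A system on $\R^d$ with fundamental frequencies $\nu_1,\dots,\nu_J$ becomes periodic in the $m=dJ$ variables $(\nu_1x,\dots,\nu_Jx)$, as in \cite[Section 4]{MS}. We therefore consider
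\begin{equation}\label{multi}
\dot x=g(x)=\sum_{\alpha\in\Z^m}g_\alpha e^{i\alpha\cdot x},\qquad x\in\R^m,
\end{equation}
with coefficients $g_\alpha=(g_{j,\alpha})_{j=1}^m$ satisfying
\begin{equation}\label{multidecay}
g_{-\alpha}=\overline{g_\alpha},\qquad\max_j\sum_{|\alpha|=n}|g_{j,\alpha}|\le2Dr^n\quad(n\ge1).
\end{equation}
Here $|\alpha|=\sum_j|\alpha_j|$, and for $m=1$ this is \eqref{decay}. Section \ref{CF.section} carries over with $z,w\in\mathbb C^m$, multi-indices $p,q,j,k$, and the scalar product $(p-q)\cdot G_{j,k}$ in \eqref{lift}. The standard extension is $\sum_\alpha g_\alpha z^{\alpha_+}w^{\alpha_-}$, where $\alpha_\pm$ are the positive and negative parts of $\alpha$. The error $E_N$ now includes a maximum over the $m$ components.

\begin{theorem}\label{multi.thm}
Theorem \ref{sharp.thm}(i) holds for \eqref{multi} under \eqref{multidecay}, in every dimension $m$.
\end{theorem}

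In contrast with Theorem \ref{no.thm}, for $m\ge2$ the standard finite sections of a nonconstant field can converge uniformly in time.

\begin{theorem}\label{kam.thm}
Let $r<s<1$ and $\mu\ge0$. There is $\epsilon_1=\epsilon_1(m,\mu,s)>0$ with the following property. Suppose that $\omega\in\R^m$ and $\Gamma>0$ satisfy
\[
|\alpha\cdot\omega|\ge\Gamma|\alpha|^{-\mu}\quad\text{for all }\alpha\in\Z^m\setminus\{0\},
\]
and that $g$ is time-independent and satisfies \eqref{multidecay} with $D\le\epsilon_1\Gamma$.
\begin{itemize}
\item[(i)] If $g_0=\omega$ and $\operatorname{div}g=0$, then the standard extension satisfies \eqref{bound} with $T=\infty$.
\item[(ii)] If some solution of \eqref{multi} has $x(t)/t\to\omega$ as $t\to\infty$, then \eqref{bound} holds with $T=\infty$ for an extension obtained from the standard one by replacing $g_0$ with a power series in $z_1w_1$.
\end{itemize}
\end{theorem}

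For example, part (i) covers $\dot x_1=\omega_1+\epsilon\sin x_2$, $\dot x_2=\omega_2+\epsilon\sin x_1$ with $\omega$ Diophantine and $\epsilon$ small.

\section{Applications: Kuramoto model}

After the normalization in \cite[Section 5]{MS}, two Kuramoto oscillators are described by
\begin{equation}\label{kuramoto}
\dot x=\omega+K\sin2x,\qquad\omega\in\R,\quad K=\pm1.
\end{equation}
Here $Dr^2\ge1/2$, so \eqref{MSbound} reaches at most the time $\max_r r(1-\sqrt r)^2=1/16$. By Theorems \ref{all.thm} and \ref{no.thm}, an extension with $E_N(\infty)\to0$ exists exactly when $|\omega|>1$, that is, when the oscillators do not lock.

\begin{proposition}\label{kur.prop}
Consider \eqref{kuramoto}.
\begin{itemize}
\item[(i)] For every $\omega$ and $0<T<\pi/4$, the standard extension satisfies
\[
\limsup_{N\to\infty}E_N(T)^{1/N}\le\sqrt{4T/\pi}.
\]
If $\omega=0$ and $x_0=\pi/4$, then $y_{1,N}^+(t)$ diverges as $N\to\infty$ for every $t>\pi/4$.
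\item[(ii)] If $|\omega|>\sqrt5/2$, then the extension
\[
G(z,w)=\Big(\frac{\omega^2-1}{\omega^2-z^2w^2}\Big)^{1/2}\Big(\omega+K\frac{z^2-w^2}{2i}\Big)
\]
satisfies $\limsup_{N\to\infty}E_N(\infty)^{1/N}\le\big(\sqrt5/(2|\omega|)\big)^{1/2}$.
\end{itemize}
\end{proposition}

Part (i) shows that the range $[0,1)$, stated for all $\omega$ and $x_0$ in \cite[Section 5]{MS}, should be $[0,\pi/4)$.

\section{Proofs}\label{proof.section}

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Exponentials of vectors are taken componentwise.

\subsection{Finite sections as Taylor polynomials}
Given an extension $G$, consider
\begin{equation}\label{family}
\dot x_\lambda=F_\lambda(x_\lambda),\qquad x_\lambda(0)=x_0\in\R^m.
\end{equation}
Here $F_\lambda(x)$ is holomorphic in $(\lambda,x)$ on an open set, equals $G(\lambda e^{ix},\lambda e^{-ix})$ near $\{0\}\times\R^m$, and equals $g(x)$ for $\lambda=1$ and real $x$. It may depend continuously on $t$. The set of $\lambda$ for which the solution exists up to a given time is open and contains $0$, and the solution is holomorphic in $\lambda$ there. Near $\lambda=0$, write
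\[
e^{\pm ix_\lambda(t)}=\sum_{k\ge0}a_k^\pm(t,x_0)\lambda^k .
\]

\begin{lemma}\label{taylor.lem}
We have $y_{1,N}^\pm=\sum_{k<N}a_k^\pm$. Suppose further that $\rho>1$ and that, for all $|\lambda|<\rho$ and all real $x_0$, the solution of \eqref{family} exists on $[0,T]$ with $\|\im x_\lambda\|\le\eta$. Then
\[
E_N(T)\le\frac{2\sinh\eta}{1-\rho^{-1}}\,\rho^{-N}.
\]
For $\rho=s/r$ and $\eta\le\ln(1/s)$ this implies \eqref{bound}.
\end{lemma}

\begin{proof}
For small $\lambda$, the functions $\lambda^{|p|+|q|}e^{i(p-q)\cdot x_\lambda(t)}$ satisfy the differential equations in \eqref{lift}, with uniformly convergent series. Replace each function by the sum of its Taylor coefficients in $\lambda$ of orders at most $N$. This linear operation annihilates the functions with $|p|+|q|>N$ and gives the others the initial values in \eqref{lift}. It therefore produces the solution of the finite section, which proves the identity.

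F.~Wiener's inequality \cite{Bohr} states that a function $\sum b_k\zeta^k$ bounded by $B$ in the unit disc has $|b_k|\le B-|b_0|^2/B$ for $k\ge1$. Each component of $e^{\pm ix_\lambda(t)}$ is bounded by $e^\eta$ and is unimodular at $\lambda=0$. Hence $\|a_k^\pm\|\le2\rho^{-k}\sinh\eta$ for $k\ge1$, and we sum over $k\ge N$.
\end{proof}

\subsection{Proof of Theorems \ref{sharp.thm}(i) and \ref{multi.thm}}
Here $F_\lambda(x)=\sum_\alpha\lambda^{|\alpha|}g_\alpha e^{i\alpha\cdot x}$ on the set $r|\lambda|e^{\|\im x\|}<1$. Let $\lambda=(s/r)e^{i\phi}$ with any $0<s<1$, and write $x_\lambda=\xi-iu$ with $\xi,u$ real. Pairing $\alpha$ with $-\alpha$ gives
\begin{equation}\label{udot}
\dot u_j=\sum_{\alpha\ne0}|\lambda|^{|\alpha|}\re\big[ig_{j,\alpha}e^{i\alpha\cdot\xi}\sinh(\alpha\cdot u+i|\alpha|\phi)\big].
\end{equation}
Thus $\|\dot u\|\le D\Phi(s,\|u\|,\phi)$. If $\sin\phi=0$, the solution is real and global. Otherwise $\int_0^{\|u(t)\|}dv/\Phi(s,v,\phi)\le Dt$. Consequently,
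\begin{equation}\label{exist}
x_\lambda(t)\text{ exists and }\|\im x_\lambda(t)\|<\ln(1/s)\quad\text{whenever }Dt<I(s,\phi).
\end{equation}

Now let $DT\le\tau(s)$. The function $I$ is even and $\pi$-periodic in $\phi$, so \eqref{exist} applies on $[0,T]$ on every circle $|\lambda|=s'/r$ with $s'<s$. The components of $\im x_\lambda(t)$ are harmonic in $\lambda$. By the maximum principle, on letting $s'\uparrow s$, we get $\|\im x_\lambda(t)\|\le\ln(1/s)$ for $|\lambda|<s/r$. Lemma \ref{taylor.lem} completes the proof. \qed

\subsection{Proof of Theorems \ref{sharp.thm}(ii) and \ref{auto.thm}(i)}
In the scalar case put $\gamma_n=ig_ne^{in\xi}/(Dr^n)$. Equation \eqref{family} at $\lambda_*=(s/r)e^{i\phi}$ reads
\begin{equation}\label{complexeq}
\dot u+i\dot\xi=ig_0+D\sum_{n\ge1}s^ne^{in\phi}\big(\gamma_ne^{nu}-\overline{\gamma_n}e^{-nu}\big),
\end{equation}
and its real part is
\begin{equation}\label{realeq}
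\dot u=2D\sum_{n\ge1}s^n\re\big[\gamma_n\sinh n(u+i\phi)\big].
\end{equation}

Fix $0<s<1$ and $0<\phi\le\pi/2$, and set $T=I(s,\phi)/D$. We construct a field by prescribing its solution. Let $u$ solve $\dot u=D\Phi(s,u,\phi)$ with $u(0)=0$, so that $u\uparrow\ln(1/s)$ as $t\uparrow T$. Choose continuous unimodular functions $\gamma_n(t)$ with
\[
\gamma_n\sinh n(u+i\phi)=|\sinh n(u+i\phi)|.
\]
When $\sin n\phi=0$, the function $\gamma_n$ is a constant sign. Define $\xi$ by the imaginary part of \eqref{complexeq}, with $g_0=0$ and $\xi(0)=-\pi/2$. Since $|\dot\xi|\le\dot u+2Ds/(1-s)$, it extends continuously to $[0,T]$. Finally put
\[
g_n=-iDr^n\gamma_ne^{-in\xi},\qquad g_{-n}=\overline{g_n}\qquad(n\ge1),
\]
and keep these coefficients constant after time $T$. This field satisfies \eqref{decay}, and $x_{\lambda_*}=\xi-iu$ for $x_0=-\pi/2$. If $\phi=\pi/2$, then $\gamma_n=i^{-n}$, $\xi\equiv-\pi/2$ and $g_n=-iDr^n$. This is the field in Theorem \ref{auto.thm}(i).

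Along this solution, the variational equation gives
\[
\frac d{dt}\ln\Big|\frac{\partial x_{\lambda_*}}{\partial x_0}\Big|=2D\sum_{n\ge1}ns^n\re\big[\gamma_n\cosh n(u+i\phi)\big]=D\,\partial_u\Phi=\frac d{dt}\ln\Phi .
\]
Therefore
\begin{equation}\label{blowup}
\big|\partial_{x_0}e^{ix_{\lambda_*}(t)}\big|=e^{u(t)}\frac{\Phi(s,u(t),\phi)}{\Phi(s,0,\phi)}\longrightarrow\infty\quad\text{as }t\uparrow T.
\end{equation}

Suppose that $\limsup E_N(T)^{1/N}<r/s$. Since $a_k^+=y^+_{1,k+1}-y^+_{1,k}$ for $k\ge1$, there are $C$ and $\rho>|\lambda_*|$ with $|a_k^+|\le C\rho^{-k}$ for all $t\le T$ and real $x_0$. Each $a_k^+$ is a trigonometric polynomial in $x_0$ of degree at most $k+1$. Bernstein's inequality then gives $|\partial_{x_0}a_k^+|\le C(k+1)\rho^{-k}$.

For $t<T$ and real $x_0$, \eqref{exist} shows that $x_\lambda(t)$ is holomorphic near the segment $[0,\lambda_*]$. By the identity theorem, $e^{ix_{\lambda_*}(t)}=\sum_ka_k^+\lambda_*^k$. The $x_0$-derivative of this series is bounded uniformly in $t<T$, which contradicts \eqref{blowup}. Taking a minimizer $\phi$ of $I(s,\cdot)$ proves Theorem \ref{sharp.thm}(ii), and taking $\phi=\pi/2$ proves Theorem \ref{auto.thm}(i). \qed

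\subsection{Proof of Theorem \ref{auto.thm}(iii)}
Put $\delta=\ln(1/s)$, $a=se^u$, $b=se^{-u}$ and $S=\sinh\delta$. Then
\begin{equation}\label{phistar}
\Phi_*(u):=\Phi\Big(s,u,\frac\pi2\Big)=\frac a{1-a}+\frac b{1+b}=\frac{\cosh u}{S-\sinh u}.
\end{equation}
Integration gives \eqref{taustar}, and $\tau\le\tau_*$ holds by definition.

For the lower bound, note that $\Phi\le\frac a{1-a}+\frac b{1-b}\le\frac{a+b}{1-a}$. Hence
\[
\tau(s)\ge\int_0^\delta\frac{e^\delta-e^u}{2\cosh u}\,du .
\]
This integral and $\frac\pi4(e^{\delta/2}-1)^2$ both vanish at $\delta=0$. Their $\delta$-derivatives are $e^\delta(\frac\pi4-\arctan s)$ and $\frac\pi4e^\delta(1-\sqrt s)$. The first is larger, because $s^{-1/2}\arctan s$ increases strictly to $\pi/4$ on $(0,1]$.

For the upper bound, write $\Phi=\sum_na^n|1-e^{-2n(u+i\phi)}|$. The inequalities $|1-\zeta|\le1-\re\zeta+\frac12|\zeta|^2$ and $\sum_{n\ge1}b^n\cos2n\phi\ge-b/(1+b)$ give
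\[
\Phi\le\Phi_*+\frac1{2(e^{\delta+3u}-1)}.
\]
By the Cauchy-Schwarz inequality,
\[
\tau_*^2\le I(s,\phi)\int_0^\delta\frac{\Phi}{\Phi_*^2}\,du\le I(s,\phi)\Big(\tau_*+\frac Q2\Big),\qquad Q=\int_0^\delta\frac{du}{(e^{\delta+3u}-1)\Phi_*^2}.
\]
Substitute $v=\sinh u/S$, and set $h=(1+S^2v^2)^{-1}$ and $f=(1-v)^2/(1+3v)$. Then $\tau_*=S^2\int_0^1(1-v)h\,dv$ and
\[
e^{\delta+3u}-1\ge\sinh(\delta+3u)\ge S(1+3v)\cosh u .
\]
Using $h^2=h+\frac12vh'$ and integrating by parts, we obtain
\[
Q\le S^2\int_0^1fh^2\,dv=\frac{S^2}2\int_0^1(f-vf')h\,dv=\frac{S^2}2\int_0^1\frac{1+7v}{(1+3v)^2}(1-v)h\,dv .
\]
The last fraction is at most $49/48$. So $Q\le\frac{49}{96}\tau_*$, and $\tau_*\le\frac{241}{192}\tau\le1.26\,\tau$. \qed

\subsection{Proof of Theorem \ref{auto.thm}(ii)}
It suffices to prove \eqref{exist} with $\tau_*(s)$ in place of $I(s,\phi)$, for all $0<s\le1/25$ and all $\phi$. The argument following \eqref{exist} then applies unchanged. The function $-u$ satisfies \eqref{realeq} with $-\phi$ in place of $\phi$, so we only need to bound the growth of $u$ while $u\ge0$.

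Write $\phi=\pi/2+\epsilon$. Since the $g_n$ are constant, after adding a constant to $\xi$ we can write \eqref{realeq} as
\[
\dot u=2D\sum_{n\ge1}s^nR_n,\qquad R_n=\begin{cases}\re[c_ne^{in\xi}\cosh n(u+i\epsilon)],&n\text{ odd},\\ \re[c_ne^{in\xi}\sinh n(u+i\epsilon)],&n\text{ even},\end{cases}
\]
with constants $|c_n|\le1$ and $c_1\in[0,1]$. Put $X=|\sin\xi|$ and $Y=|\sin\epsilon|$.

For odd $n$ we have $R_n\le\cosh nu$. For $n=1$ there is a definite loss:
\begin{align}
\cosh u-R_1&=\tfrac12e^u\big(1-c_1\cos(\xi+\epsilon)\big)+\tfrac12e^{-u}\big(1-c_1\cos(\xi-\epsilon)\big)\notag\\
&\ge e^{-u}(1-|\cos\xi\cos\epsilon|)\ge\tfrac12e^{-u}(X^2+Y^2).\label{loss}
\end{align}

For even $n$, put $d_n=|c_ne^{in(\xi+\epsilon)}-1|$ and $b_n=|c_ne^{in\epsilon}-1|$. The number $b_n$ is constant in time, and
\begin{gather*}
|d_n-b_n|\le|e^{in\xi}-1|\le nX,\\
\re[c_ne^{in(\xi+\epsilon)}]\le1-\tfrac12d_n^2,\qquad|\im(c_ne^{in\xi})|\le d_n+nY.
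\end{gather*}
Let $\kappa(u)=\min\{1,2u\}$, so that $\sinh nu\ge e^{-u}\kappa(u)$. From the identity $\sinh n(u+i\epsilon)=e^{in\epsilon}\sinh nu+ie^{-nu}\sin n\epsilon$ we get
\begin{align}
e^u(R_n-\sinh nu)&\le-\tfrac12\kappa d_n^2+nY(d_n+nY)\notag\\
&\le-\tfrac14\kappa b_n^2+nYb_n+n^2\big(\tfrac12X^2+XY+Y^2\big)\notag\\
&\le\tfrac14\big(\tfrac12-\kappa\big)b_n^2+3.1\,n^2(X^2+Y^2).\label{gain}
\end{align}
Here we used $d_n^2\ge\frac12b_n^2-n^2X^2$, then $nYb_n\le\frac18b_n^2+2n^2Y^2$ and $XY\le\frac52X^2+\frac1{10}Y^2$.

For $s\le1/25$,
\[
3.1\sum_{n\text{ even}}n^2s^n=\frac{12.4\,s^2(1+s^2)}{(1-s^2)^3}\le\frac s2 .
\]
Thus \eqref{loss} absorbs all the terms in \eqref{gain} that contain $X$ or $Y$, and
\[
\dot u\le D\Psi(u),\qquad\Psi(u)=\Phi_*(u)+\beta e^{-u}\big(\tfrac12-\kappa(u)\big),\qquad\beta=\tfrac12\sum_{n\text{ even}}s^nb_n^2 .
\]
We have $\Psi>0$, since $\beta\le2s^2/(1-s^2)$ and $\Phi_*\ge2s$. It remains to show that $\int_0^\delta du/\Psi\ge\tau_*(s)$. Convexity of the reciprocal and \eqref{phistar} give
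\[
\int_0^\delta\frac{du}\Psi\ge\tau_*(s)+\beta S^2\int_0^\delta\big(\kappa-\tfrac12\big)W\,du,\qquad W(u)=\frac{e^{-u}}{\cosh^2u}\Big(1-\frac{\sinh u}S\Big)^2 .
\]
The function $W$ decreases on $[0,\delta]$ from $W(0)=1$. As $S>12$, we have $W(\frac12)>0.43$, $W(\frac34)>0.24$ and $W(1)>0.12$. Splitting at $\frac14,\frac12,\frac34,1$ shows that the last integral is at least
\[
-\frac1{16}+\frac{0.43}{16}+\frac{0.24+0.12}8>0 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{all.thm}}
The following lemma confines complex solutions for all time.

\begin{lemma}\label{strip.lem}
Let $F$ be $2\pi$-periodic, holomorphic and zero-free near the strip $|\im x|\le\eta$. Suppose that $\langle1/F\rangle$ is real and
\[
\eta\min_{|\im x|\le\eta}\re\frac1{F(x)}>\pi\max_{x\in\R}\Big|\im\frac1{F(x)}\Big| .
\]
Then every solution of $\dot x=F(x)$ with real initial value exists for all $t\in\R$ and satisfies $|\im x(t)|<\eta$.
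\end{lemma}

\begin{proof}
Let $H$ be a primitive of $1/F$. Then $H(x(t))=H(x_0)+t$, so $\im H$ is conserved. It is $2\pi$-periodic because $\langle1/F\rangle$ is real. Modulo $2\pi$, a boundary point of the strip has the form $\xi\pm i\eta$ with $|\xi-x_0|\le\pi$. Integrate $1/F$ from $x_0$ to $\xi$ and then vertically. The hypothesis gives $\im H(\xi\pm i\eta)\ne\im H(x_0)$, so the solution never reaches the boundary. It is global because $F$ is bounded in the strip.
\end{proof}

For \eqref{renorm} we have $F_\lambda=c(\sigma)P_\sigma g$ with $\sigma=\sigma(\lambda)$. The choice of $c$ makes $\langle1/F_\lambda\rangle=1/\Omega$ real even for complex $\lambda$. Lemma \ref{strip.lem} covers both directions of time, so we may assume $g>0$.

(i) Let $|\lambda|<1/\varrho$. Then $|\im\sigma|\le\pi/(4A)$ and $|\re\sigma|\le1+1/(2A)$. Hence $|\sigma-\sigma_0|\le1/A\le\eta$ for some $\sigma_0\in[-1,1]$. Positivity of the Poisson kernel gives $g_{\min}\le P_{\sigma_0}g\le g_{\max}$ on $\R$. For $|\sigma|\le1+\eta$ and $|\im x|\le\eta$, both partial derivatives of $P_\sigma g(x)$ are bounded by $2D\sum_nnr^ne^{2n\eta}\le L$. Thus, for real $\xi$ and $|u|\le\eta$,
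\[
P_\sigma g(\xi+iu)=(1+\zeta)P_{\sigma_0}g(\xi),\qquad|\zeta|\le\frac{L(A^{-1}+|u|)}{g_{\min}}\le\frac14 .
\]
Put $\vartheta=\arcsin(L/(Ag_{\min}))$. On $\R$ we have $|\arg P_\sigma g|\le\vartheta$. So $c(\sigma)$ is holomorphic and nonzero, and $|\arg c(\sigma)|\le\vartheta$. It follows that
\begin{align*}
|c(\sigma)|\re\frac1{F_\lambda}&\ge\frac4{5g_{\max}}\cos\Big(2\arcsin\frac14\Big)=\frac7{10g_{\max}}&&\text{in the strip},\\
|c(\sigma)|\,\Big|\im\frac1{F_\lambda}\Big|&\le\frac{4\sin2\vartheta}{3g_{\min}}\le\frac{8L}{3Ag_{\min}^2}\le\frac{2\eta}{9g_{\max}}&&\text{on }\R .
\end{align*}
Since $2\pi/9<7/10$, Lemma \ref{strip.lem} applies. The Schwarz lemma gives $|\sigma(\lambda)/\lambda|\le(1+\eta)\varrho$, and $1+\eta<1/r$. So $G$ is holomorphic on the bidisc of radius $1/\varrho$ and is an extension of $g$. Now apply Lemma \ref{taylor.lem} with $\rho=1/\varrho$ and arbitrary $T$.

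(ii) Take $\eta=1-\sqrt s\le\frac12\ln(1/s)$. For $|\lambda|<s/r$ and $|\im x|\le\eta$,
\[
\Big|\frac{P_\lambda g}{g_0}-1\Big|\le\frac{2D\sqrt s}{(1-\sqrt s)g_0}\le\beta:=\frac{2\eta}{21}.
\]
Hence $G$ is holomorphic on the bidisc of radius $s/r$. Moreover, $\Omega/F_\lambda=(g_0/P_\lambda g)/\langle g_0/P_\lambda g\rangle$ differs from $1$ by at most $2\beta/(1-2\beta)$. Lemma \ref{strip.lem} applies if $\eta(1-4\beta)>2\pi\beta$, and this holds because $13>4\pi$. Lemma \ref{taylor.lem} gives \eqref{bound}. \qed

\subsection{Proof of Theorem \ref{no.thm}}
(i) A nonconstant solution $X(t)$ moves monotonically between two consecutive zeros of $g$. So $X(-\infty)$ exists, and $4\epsilon_0:=|e^{iX(0)}-e^{iX(-\infty)}|>0$. Choose $t_1>0$ with $|e^{iX(0)}-e^{iX(t)}|\ge3\epsilon_0$ for $t\le-t_1$. The functions $e^{iX(t-jt_1)}$, $j=0,1,\dots$, are then $3\epsilon_0$-separated in the supremum norm on $[0,\infty)$. Suppose each were within $\epsilon_0$ of a function $\mathbf c^{\mathsf T}e^{t\mathbf A}\mathbf v$. Then the finite-dimensional space of bounded functions of this form would contain a bounded, infinite, $\epsilon_0$-separated set, which is impossible.

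(ii) The eigenvalues of the finite section lie in $ig_0\Z$. Hence $y_{1,N}^+$ is either unbounded on $[0,\infty)$ or has period $t_0=2\pi/|g_0|$. The function $e^{ix(t)}$ first returns to its initial value at time $2\pi\langle1/|g|\rangle$, which exceeds $t_0$ by Jensen's inequality. Thus $E_N(\infty)\ge\frac12|e^{ix(t_0)}-e^{ix_0}|>0$ for every $N$. \qed

\subsection{Proof of Theorem \ref{kam.thm}}
Rescale time so that $\Gamma=1$, and assume $D\le1$. Constants below depend only on $m,\mu,s$. Put
\[
f_\lambda(x)=\sum_{\alpha\ne0}\lambda^{|\alpha|}g_\alpha e^{i\alpha\cdot x},\qquad a=\frac18\ln\frac1s,\qquad\partial_\omega=\omega\cdot\nabla_\theta .
\]
Let $\|\cdot\|_h$ be the supremum norm over $|\lambda|<s/r$ and $\|\im\theta\|<h$, and let a prime denote the derivative in $\theta$. Then $\|f\|_{4a}\le CD$, so $\|f''\|_{3a}\le C$. We claim that for small $D$ there are holomorphic functions $u(\lambda,\theta)$, periodic in $\theta$, and $b(\lambda)$ with
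\begin{equation}\label{conj}
\partial_\omega u=b(\lambda)+f_\lambda(\theta+u),\qquad\|u\|_a\le a/2,\qquad\|u'\|_a\le1/4 .
\end{equation}
This is the Arnold-Moser theorem. We include the iteration because we need it uniformly in the complex parameter $\lambda$.

Start from $u_0=0$ and $b_0=0$, and set
\[
a_j=a(1+2^{-j}),\qquad R_j=\partial_\omega u_j-b_j-f_\lambda(\theta+u_j),\qquad e_j=\|R_j\|_{a_j}.
\]
Assume $\|u_j\|_{a_j}\le a/2$ and $\|u_j'\|_{a_j}\le1/4$. Then $M=\mathrm{Id}+u_j'$ satisfies $\|M^{-1}-\mathrm{Id}\|_{a_j}\le1/3$, so $\langle M^{-1}\rangle$ is invertible. Define $\Delta b$ and the mean-zero function $v$ by
\[
\Delta b=\langle M^{-1}\rangle^{-1}\langle M^{-1}R_j\rangle,\qquad\partial_\omega v=M^{-1}(\Delta b-R_j).
\]
The last right-hand side has mean zero. Fourier expansion and the Diophantine condition give $\|v\|_{a_j-h}\le Ch^{-\mu-m}e_j$ for $0<h\le a$. Put $u_{j+1}=u_j+Mv$ and $b_{j+1}=b_j+\Delta b$. Since $\partial_\omega M=R_j'+f_\lambda'(\theta+u_j)M$,
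\[
R_{j+1}=R_j'v-\big[f_\lambda(\theta+u_j+Mv)-f_\lambda(\theta+u_j)-f_\lambda'(\theta+u_j)Mv\big].
\]

By Cauchy estimates there is $C_1\ge2$ with two properties. First, $\Delta b$, $Mv$ and $(Mv)'$ are bounded by $C_1^{j+1}e_j$ on the strip of width $a_{j+1}$. Second, $e_{j+1}\le C_1^{j+1}e_j^2$ provided $\|u_{j+1}\|_{a_{j+1}}\le a/2$. The numbers $\tilde e_j=C_1^{j+2}e_j$ then satisfy $\tilde e_{j+1}\le\tilde e_j^{\,2}$. Choose $\epsilon_1$ so that $2\tilde e_0\le\min\{a/2,1/4\}$. The increments sum to at most $2\tilde e_0$, so the induction continues and the limit satisfies \eqref{conj}.

The construction is real for real $\lambda$ and $\theta$, and it gives $b(0)=0$. Since $f_{-\lambda}(x)=f_\lambda(x+(\pi,\dots,\pi))$ and every step commutes with translations, $b$ is even.

For real $x_0$, the map $\theta\mapsto x_0-u(\lambda,\theta)$ is a contraction of $\{\|\theta-x_0\|\le a/2\}$. Let $\theta_0$ be its fixed point. Then
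\begin{equation}\label{qp}
x_\lambda(t)=\theta_0+\omega t+u(\lambda,\theta_0+\omega t)
\end{equation}
solves $\dot x_\lambda=\omega+b(\lambda)+f_\lambda(x_\lambda)$ with $x_\lambda(0)=x_0$, and $\|\im x_\lambda(t)\|\le a$ for all real $t$. By Lemma \ref{taylor.lem}, it remains to identify this field with $F_\lambda$.

(i) We have $\alpha\cdot g_\alpha=0$ for all $\alpha$, so $f_\lambda$ is divergence-free. For real $\lambda$ the flow \eqref{qp} therefore preserves volume on the torus, and the mean of $x_\lambda(t)-x_0$ over $x_0$ is $(\omega+b(\lambda))t$. By \eqref{qp} this mean is $\omega t+O(1)$. Hence $b$ vanishes for real $\lambda$, and so for all $\lambda$. The field is $g_0+f_\lambda$, which is $F_\lambda$ for the standard extension.

(ii) Put $d=g_0-\omega-b(1)$. We show that $d=0$; compare \cite{Kar}. The map $\theta\mapsto\theta+u(1,\theta)$ is a diffeomorphism of $\R^m$. In the coordinate $\theta$, system \eqref{multi} becomes $\dot\theta=\omega+(\mathrm{Id}+u')^{-1}d$, so $\|\dot\theta-\omega-d\|\le\|d\|/3$. Averaging along the solution with $x(t)/t\to\omega$ gives $\|d\|\le\|d\|/3$, and hence $d=0$. Replacing $g_0$ by $\omega+b(\sqrt{z_1w_1})$ thus gives an extension of $g$ with the required $F_\lambda$. \qed

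\subsection{Proof of Proposition \ref{kur.prop}}
(i) By \eqref{udot}, $|\dot u|\le|\lambda|^2\cosh2u$. As $\int_0^\infty du/\cosh2u=\pi/4$, Lemma \ref{taylor.lem} applies whenever $1<\rho^2<\pi/(4T)$. If $\omega=0$ and $x_0=\pi/4$, then $\tan x_\lambda(t)=e^{2K\lambda^2t}$. So $e^{2ix_\lambda}=(1+i\tan x_\lambda)/(1-i\tan x_\lambda)$ has a pole with $|\lambda|^2=\pi/(4t)$. For $t>\pi/4$ the series $\sum a_k^+\lambda^k$ therefore has radius of convergence less than one.

(ii) Put $k=K\lambda^2/\omega$ and $\Omega=\omega\sqrt{1-\omega^{-2}}$. Then $F_\lambda(x)=\Omega(1+k\sin2x)/\sqrt{1-k^2}$. The solution is given by $e^{2ix_\lambda}=Z_+/Z_-$, where $\dot Z_\pm=\Omega(\pm iZ_\pm-kZ_\mp)/\sqrt{1-k^2}$. Explicitly,
\[
Z_\pm(t)=e^{\pm ix_0}\Big(\cos\Omega t\pm i\,\frac{1\pm ike^{\mp2ix_0}}{\sqrt{1-k^2}}\sin\Omega t\Big).
\]
The argument of the fraction is at most $\arcsin|k|+\frac12\arcsin|k|^2$ in absolute value. This is less than $\pi/2$ for $|k|<2/\sqrt5$, and then $Z_\pm$ never vanish. By periodicity and compactness, $\im x_\lambda(t)$ is bounded uniformly in $t$, $x_0$ and $|\lambda|\le\rho$ whenever $\rho^2<2|\omega|/\sqrt5$. Lemma \ref{taylor.lem} completes the proof. \qed

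\section{Conclusions and Discussions}

We determined the worst-case rate and time range of the standard Carleman-Fourier finite sections for real time-dependent fields. For nonzero time-independent scalar fields, we showed that equilibria are the only obstruction to exponential convergence uniformly in time and in the initial state, once the extension may be chosen. For divergence-free fields close to their Diophantine mean, the standard extension already has this property.

Some quantitative questions remain. For time-independent fields with $r\ge1/25$, we know the worst-case time only within the factor $1.26$. The rate in Theorem \ref{all.thm}(i) is explicit but very close to one when $g$ nearly vanishes, and we do not claim that it is optimal. The constant $\epsilon_1$ in Theorem \ref{kam.thm} has not been computed.

\end{document}
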